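# A Quadratic Law for Out-of-Distribution Adaptation with Overlapping Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose a classifier is trained on $m$ environments and adapted to a new one with $n$ labeled samples. We determine how closely it can match the best fixed member of a class of VC dimension $d$, and hence any invariant predictor in that class. If the environments are i.i.d., share an input distribution, and supply $N\ge n$ training samples each, the minimax expected excess risk is of order $\sqrt{d/(mN)}+\sqrt{d/(m^2n)}$ whenever $n\ge d\log^4(4m)$. With plentiful training data a test label thus counts $m^2$ times, whereas the usual pooling bound counts it $m$ times. We also treat arbitrary sequences of $T$ environments, each revealed after its round, whose input distributions are dominated by a known measure of mass $\kappa$. For $n\ge\log^2(4T)$, the *total* excess risk is $\tilde O(\sqrt{\kappa d/n}+d/n)$, with only logarithmic dependence on $T$. The proofs turn sampling error into a perturbation whose law does not depend on the environment.

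## 1 INTRODUCTION

A common goal in out-of-distribution (OOD) prediction is to do as well as an *invariant predictor*, a single model that works across environments [Arjovsky et al., 2019]. Identifying one can take as many environments as there are dimensions [Rosenfeld et al., 2021], and applications seldom have that many.

Wang et al. [2023] argued that a few environments remain valuable once some test labels are available. They studied a linear regression model with a common input distribution and unlimited training samples. When the number of test labels is comparable to the dimension and most features are spurious, their constrained estimator has estimation error $\tilde O(m^{-1/2})$. They expected that such gains would have to be proved separately for other models. This leaves a basic question: in general, how many test labels do $m$ training environments save?

The obvious guess is a factor of $m$. For i.i.d. environments, pooling $n$ samples from each of the $m+1$ environments gives excess risk $O(\sqrt{d/(mn)})$ over the best fixed classifier. Larger training sets do not improve this argument, because it relies on treating all environments symmetrically.

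We show that the factor is $m^2$ when the environments share an input distribution and training data are plentiful. Precisely, for every class of VC dimension $d$ and all $N\ge n\ge d\log^4(4m)$, the minimax excess risk is

$$\Theta\left(\sqrt{\frac{d}{mN}}+\frac1m\sqrt{\frac dn}\right).$$

The conditional label distributions are unrestricted, and the input distribution need not be known.

The reason is a phenomenon that does not require random environments. Let $T$ arbitrary environments arrive in turn. The learner adapts to each from $n\ge\log^2(4T)$ labels and then learns its distribution. If the input distributions are dominated by a known measure of mass $\kappa$, the excess risk *summed over all rounds* is $\tilde O(\sqrt{\kappa d/n}+d/n)$. For constant $\kappa$ and $n\ge d$, this is, up to logarithms, the error of learning one environment from scratch. Given a bound $\rho$ on the invariant predictor's risk, as in Wang et al. [2023], the same estimate controls the sum of all violations of that bound.

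Sec. 2 gives the setup and a lower bound. Sec. 3 develops the method, and Sec. 4 proves the upper bounds. Sec. 5 discusses earlier work and Sec. 6 concludes. The remaining proofs follow the references.

## 2 OOD ADAPTATION AND ITS HARDNESS

**Notations** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $C,C_0,C_1$ are universal constants. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

**Environments and excess risk** An environment $P_e$ is a distribution on $\mathcal X\times\{\pm1\}$, with input distribution $Q_e$ and risk $R_e(f)=P_e(f(x)\ne y)$. Classifiers may be randomized. The class $\mathcal H$ has VC dimension $d\ge1$, and is countable to avoid measurability issues.

Let $P_1,\dots,P_m,P_*$ be i.i.d. from an unknown law $\Pi$. The learner receives $N$ samples from each training environment and $n$ from $P_*$. The case $N=\infty$ means that $P_1,\dots,P_m$ are known. Its excess risk is

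$$\mathcal E=\mathbb E R_*(\hat f)-\inf_{h\in\mathcal H}\mathbb E R_*(h).$$

The benchmark is the best *fixed* classifier, which is at least as good on average as any invariant predictor in $\mathcal H$. It is not the best classifier for the realized $P_*$.

Environments are *covered* by a measure $\nu$ if $Q_e\le\nu$ for all of them. We write

$$\kappa=\nu(\mathcal X),\qquad B=\sqrt{\kappa d/n}+d/n .$$

A shared input distribution has $\kappa=1$. If all pairwise input density ratios are at most $\kappa$, one can take $\nu=\kappa Q_1$.

The quadratic law is easy to see in a regression analogue.

**Example 1.** Let $x\sim\mathcal N(0,I_d)$ and $y\sim\mathcal N(\theta_e^\top x,\sigma_y^2)$. Let all $\theta_e$, including $\theta_*$, be i.i.d. with mean $\bar\theta$ and $\mathbb E\|\theta_e-\bar\theta\|^2=\tau^2$. In the model of Wang et al. [2023], $\bar\theta$ is the invariant parameter. For $n\ge d+2$, average $\theta_1,\dots,\theta_m$ and the least squares estimate of $\theta_*$ with equal weights. The expected square loss of this average exceeds that of $\bar\theta$ by

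$$\frac{\sigma_y^2\,d}{(m+1)^2(n-d-1)}-\frac{\tau^2}{m+1}.$$

Giving the test environment weight $1/(m+1)$ pays for the whole error of having seen only $m$ environments, and divides the test noise variance by $(m+1)^2$.

This calculation uses the linearity of the estimator, which has no counterpart for a general class.

**Hardness of adaptation** The following result sets the rate to aim for.

**Theorem 1.** *Let $m,n\ge1$, and let $1\le\kappa\le\min\{m,d\}$ be an integer. There is a measure $\nu$ of mass $\kappa$ such that every learner, even one that knows $\nu,P_1,\dots,P_m$ and $Q_*$, has*

$$\mathcal E\gtrsim\min\left\{\sqrt{\kappa/m},\ B/m\right\}\tag{1}$$

*for some $\Pi$ covered by $\nu$. If $d\ge Cm\log(2m)$, there is also a $\rho$, known to the learner, such that the same lower bound holds for $\mathbb ER_*(\hat f)-\rho$, with $\Pi$ admitting an $h\in\mathcal H$ of risk at most $\rho$ in every environment.*

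*Proof.* See Appendix A. □

For $\kappa=m\le d\le n$, the bound is of order $\sqrt{d/(mn)}$. Some overlap between input distributions is therefore necessary to improve on pooling.

## 3 ADAPTING WITH ENVIRONMENT-INDEPENDENT NOISE

### 3.1 WHY NOT A PLAIN WEIGHTED POSTERIOR?

Define the *gain* $g_P(f)=1-2R_P(f)=\mathbb E_P[yf(x)]$, and write $g_e=g_{P_e}$. Fix a finite $\mathcal H_0\subset\mathcal H$. We regard $g_P$ and $\mathbf h(x)=(h(x))_{h\in\mathcal H_0}$ as vectors in $\mathbb R^{\mathcal H_0}$. For $\lambda>0$, let

$$F(v)=\lambda^{-1}\log\sum_{h\in\mathcal H_0}e^{\lambda v(h)} .$$

This function is convex, and $\nabla F(v)$ is a Gibbs posterior on $\mathcal H_0$.

Suppose the adaptation sample gave us $g_P+\xi$, where $\xi$ is centered and *its law does not depend on $P$*. Put $\bar F(v)=\mathbb EF(v+\xi)$. A draw $\hat f\sim\nabla F(v+g_P+\xi)$ has expected gain $\langle g_P,\nabla\bar F(v+g_P)\rangle$. By convexity it satisfies, with $\varepsilon=0$,

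$$\mathbb E g_P(\hat f)\ \ge\ \bar F(v+g_P)-\bar F(v)-\varepsilon .\tag{2}$$

If $v$ is the sum of the gain vectors of earlier environments, (2) telescopes. The endpoints satisfy

$$\bar F(v)\ge\max_h v(h),\qquad \bar F(0)\le\mathbb E\max_h\xi(h)+\lambda^{-1}\log|\mathcal H_0| .\tag{3}$$

So the noise is paid for once, however many environments there are. This is the "be the perturbed leader" argument of Kalai and Vempala [2005], with sampling error as the perturbation.

Actual sampling error does depend on $P$. Each environment then has its own $\bar F$, and the sum no longer telescopes. Any discrepancy is paid in every round, so we need it to be far smaller than the sampling error itself. We give two constructions that make it exponentially small.

### 3.2 REMOVING THE DEPENDENCE ON THE LABELS

Fix a real even Schwartz function $\psi$ with $\int|\psi'|=1$, whose Fourier transform $\hat\psi(\omega)=\int\psi(w)e^{-i\omega w}dw$ takes values in $[0,1]$ and equals $1$ on an interval $[-\omega_0,\omega_0]$. To obtain one, invert a smooth even bump function and dilate. The function $|\psi'|-\psi'$ is then a probability density with mean $1$ and finite variance. We draw sample weights $w_i$ independently from it. These weights can be negative.

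For a rate $r>0$, draw $M\sim\mathrm{Poisson}(r)$ samples from $P$ and set

$$S_{P,r}=\frac1r\sum_{i\le M}w_iy_i\mathbf h(x_i).$$

For a finite measure $Q$ on $\mathcal X$, define $\xi_{Q,r}$ by the same formula, with the $x_i$ forming a Poisson process of intensity $rQ$ and the $y_i$ independent fair signs.

**Lemma 2.** *Let $P$ have input distribution $Q$, and let $r\ge\lambda$. For every $v$,*

$$\big|\mathbb EF(v+S_{P,r})-\mathbb EF(v+g_P+\xi_{Q,r})\big|\le Ce^{-\omega_0r/\lambda}.$$

*Proof.* See Appendix B. □

As far as $F$ can tell, the weighted sample is the population gain plus noise that ignores the labels. The error does not depend on the size of $\mathcal H_0$.

### 3.3 REMOVING THE DEPENDENCE ON THE INPUTS

If $Q$ varies and is unknown, we instead estimate the prediction that an ideal Gaussian observation would have produced.

Let $z\in[-1,1]^{\mathcal H_0}$ be a random vector with unknown mean $g$ and $\mathbb Ezz^\top\preceq\Sigma$, where $\Sigma$ is known. In our application $z=y\mathbf h(x)$. Let $\xi\sim\mathcal N(0,\sigma^2\Sigma)$. Given $v$ and $A\subset\mathcal H_0$, define

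$$p_A(u)=\sum_{h\in A}\nabla F(u)_h,\qquad q_A(u)=\mathbb Ep_A(v+u+\xi).$$

From $M\sim\mathrm{Poisson}(r)$ independent copies of $z$, form

$$\hat q_A=\Big[\prod_{i\le M}\big(1+r^{-1}\partial_{z_i}\big)\,q_A\Big](0),$$

where $\partial_z$ is the directional derivative.

**Lemma 3.** *Let $K\ge\max\{2,\log r\}$ be an integer. Set $\sigma=C_0K/\sqrt r$ and $\lambda=r/(C_0K^2)$, with $C_0$ sufficiently large. For all $v$ and $A$,*

$$\mathbb E\hat q_A=q_A(g),\qquad \mathbb E(\hat q_A)_-\le2e^{-K/2}.$$

*Proof.* See Appendix C. The idea is that the Poisson chaos coefficients of $\hat q_A$ are controlled by the Hermite coefficients of $p_A$. Hypercontractivity then shows that $\hat q_A$ has small *relative* error unless $q_A(g)$ is negligible. □

The estimates are thus unbiased and can be rounded to probabilities at almost no cost.

### 3.4 THE ALGORITHM FOR SHARED INPUTS

Let $\Lambda=\log(2m+n/d)$ and $C_1=\max\{2,3/\omega_0\}$.

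**Algorithm 1** Randomly weighted posterior.

1. Reserve $\lfloor N/2\rfloor$ samples from each training environment. Take $U=\min\{m\lfloor N/2\rfloor,m^2n\}$ of their inputs. Let $\mathcal H_0$ contain one hypothesis for each labeling of these inputs realized by $\mathcal H$.
2. Draw $k$ uniformly from $\{0,\dots,m\}$. In the training environments $e>k$, replace the labels by independent fair signs.
3. Set $r_e=N/4$ for $e\le m$ and $r_*=n/4$. From the unreserved samples of each environment, form the weighted sum $S_e$ of Sec. 3.2 at rate $r_e$. If a Poisson count exceeds the number of available samples, return a fixed hypothesis.
4. With $\lambda=n/(4C_1\Lambda)$, return $\hat f\sim\nabla F(S_1+\dots+S_m+S_*)$.

Step 2 places the test environment at a random position in the telescoping sum while keeping the total noise fixed.

## 4 THEORETICAL ANALYSIS

**Analysis setup** We use three standard facts.

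- For a probability measure $Q$ and $0<\alpha\le1$, the class $\mathcal H$ has an $\alpha$-net in the distance $Q(h\ne h')$ of size at most $e(d+1)(2e/\alpha)^d$ [Haussler, 1995].
- Consequently, by Dudley's entropy bound, a centered process on $\mathcal H_0$ with sub-Gaussian increments in $L^2(\mu)$ has expected maximum $\lesssim\sqrt{d\,\mu(\mathcal X)}$, for any finite measure $\mu$.
- $\mathbb P(\mathrm{Poisson}(r)>2r)\le e^{-r/3}$.

Apply the second fact conditionally on the inputs and weights, and then use Jensen's inequality. For independent summands this gives

$$\mathbb E\max_h\sum_e\xi_{Q_e,r_e}(h)\lesssim\Big(d\sum_e Q_e(\mathcal X)/r_e\Big)^{1/2}.\tag{4}$$

**The minimax rate for shared inputs**

**Theorem 4.** *Suppose the environments are i.i.d. and share a fixed, unknown input distribution. Let $N\ge n\ge\log^2(4m)$. Algorithm 1 satisfies*

$$\mathcal E\lesssim\sqrt{\frac d{mN}}+\frac1m\sqrt{\frac dn}+\frac{d\Lambda^2}{mn}.$$

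*If $n\ge d\log^4(4m)$, then for every class of VC dimension $d$ the minimax excess risk over such $\Pi$ is*

$$\inf_{\hat f}\sup_\Pi\ \mathcal E\ \asymp\ \sqrt{\frac d{mN}}+\frac1m\sqrt{\frac dn}.$$

*Proof.* Let $Q$ be the input distribution. Step 3 runs out of samples with probability at most $(m+1)e^{-n/12}$. This is $\lesssim1/(mn)$ because $4m\le e^{\sqrt n}$. We may therefore analyze the algorithm with unlimited samples available to the Poisson counts.

The reserved inputs are i.i.d. from $Q$ whatever the environments are. Hence $\mathcal H_0$ is independent of the environments and the other samples, and we condition on it. Define $\bar F$ using

$$\xi=\sum_{e\in\{1,\dots,m,*\}}\xi_{Q,r_e},$$

and put $G_k=g_1+\dots+g_k$ and $V=S_1+\dots+S_m+S_*$.

Condition also on $k$ and the environments. Convexity gives

$$\langle g_*,\nabla F(V)\rangle\ge F(V)-F(V-g_*).$$

In each term on the right, apply Lemma 2 successively to $S_1,\dots,S_k,S_*$. The other sums already have the law of $\xi_{Q,r_e}$. We obtain

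$$\mathbb Eg_*(\hat f)\ge\bar F(G_k+g_*)-\bar F(G_k)-\varepsilon,\qquad \varepsilon\lesssim(m+1)e^{-3\Lambda}\le\frac d{mn}.$$

Now average over the environments. Let $a_k$ be the expectation of $\bar F$ at a sum of $k$ i.i.d. gain vectors. The right side becomes $a_{k+1}-a_k-\varepsilon$. Averaging over $k$ and using (3),

$$\mathbb Eg_*(\hat f)\ge\frac{a_{m+1}-a_0}{m+1}-\varepsilon\ge\max_{h\in\mathcal H_0}\mathbb Eg_*(h)-\frac{\bar F(0)}{m+1}-\varepsilon .$$

Sauer's lemma gives $\log|\mathcal H_0|\lesssim d\Lambda$. By (3) and (4),

$$\bar F(0)\lesssim\sqrt{dm/N}+\sqrt{d/n}+d\Lambda^2/n .$$

Every $h\in\mathcal H$ agrees with a member of $\mathcal H_0$ on the $U$ reserved inputs. Disagreement sets have VC dimension $O(d)$, so by uniform convergence, restricting to $\mathcal H_0$ costs in expectation

$$O\big(\sqrt{d/U}\big)\lesssim\sqrt{d/(mN)}+m^{-1}\sqrt{d/n}.$$

This proves the first claim.

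If $n\ge d\log^4(4m)$, then $\Lambda\le\log(2m)+\log(1+n/d)\lesssim(n/d)^{1/4}$, so the third term is absorbed by the second. Theorem 1 with $\kappa=1$ shows that the second term is necessary. The first is necessary even for identical environments, as shown at the end of Appendix A. □

Two consequences hold in the range $n\ge d\log^4(4m)$.

(i) When $N\ge mn$, the excess risk has the order of ordinary agnostic learning from $m^2n$ samples. Conversely, once $n\ge N/m$, raising $n$ all the way to $N$ changes the rate by only a constant.

(ii) With $m\asymp\sqrt d$ environments, the adaptation term is $n^{-1/2}$, the rate for choosing between two hypotheses.

**Arbitrary sequences and input shift** Let $P_1,\dots,P_T$ be any sequence fixed in advance. In round $t$ the learner sees $n$ samples from $P_t$, outputs $\hat f_t$, and then learns $P_t$. Write $\bar R_t=\mathbb ER_t(\hat f_t)$ and

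$$\mathrm{Reg}_T=\sum_{t\le T}\bar R_t-\inf_{h\in\mathcal H}\sum_{t\le T}R_t(h).$$

**Theorem 5.** *Suppose the environments are covered by a known $\nu$ of mass $\kappa$. Let $n\ge\log^2(4T)$ and $L=\log(2\kappa Tn)$.*

*(a) There is a learner with $\mathrm{Reg}_T\lesssim L\sqrt{\kappa d/n}+L^3d/n$.*

*(b) If $Q_t$ is known at the start of round $t$, there is a learner with $\mathrm{Reg}_T\lesssim\sqrt{\kappa d/n}+L^2d/n$.*

*(c) Suppose some $h\in\mathcal H$ has $R_t(h)\le\rho$ for all $t$, and $\rho$ is known. Then the bounds in (a) and (b) can be attained for $\sum_t(\bar R_t-\rho)_+$.*

*(d) Part (a) also holds for any label space, any $[0,1]$-valued loss on $J\ge2$ possible predictions, and any finite class with $|\mathcal H|\ge2$, provided $\nu$ dominates the joint laws $P_t$. Here $d=\log|\mathcal H|$ and $L=\log(J\kappa Tn)$.*

*Proof.* Let $\mathcal H_0$ be a $1/(Tn)$-net in the distance $\nu(h\ne h')$, with $\log|\mathcal H_0|\lesssim dL$. Restricting the benchmark to $\mathcal H_0$ costs at most $1/n$ in total. Use the rate $r=n/2$, and output a fixed hypothesis when $M>n$. This costs at most $Te^{-n/6}\lesssim1/n$ in total.

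In round $t$, take $v=\sum_{s<t}g_s$. Suppose (2) holds in every round, with the same $\bar F$ and with $\varepsilon\lesssim1/(Tn)$. Summing and using (3) then gives

$$\mathrm{Reg}_T\lesssim\mathbb E\max_h\xi(h)+\lambda^{-1}\log|\mathcal H_0|+1/n .\tag{5}$$

(b) Take $\lambda=r/(C_1L)$ and $\xi=\xi_{\nu,r}$. The learner simulates $\xi_{\nu-Q_t,r}$, forms $V=v+S_{P_t,r}+\xi_{\nu-Q_t,r}$, and draws $\hat f_t\sim\nabla F(V)$. Its expected gain is at least $\mathbb E[F(V)-F(V-g_t)]$. Apply Lemma 2 to both terms. By superposition of Poisson processes, $\xi_{Q_t,r}+\xi_{\nu-Q_t,r}$ has the law of $\xi$. Thus (2) holds with $\varepsilon\lesssim e^{-L}$, and (4) and (5) give the claim.

(a) Take $z=y\mathbf h(x)$ and $\Sigma=\int\mathbf h\mathbf h^\top d\nu$. Since $y^2=1$ and $Q_t\le\nu$, we have $\mathbb Ezz^\top\preceq\Sigma$. Let $K=\lceil2L\rceil$, and choose $\sigma,\lambda,\xi$ as in Lemma 3.

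For an input $x$ and a prediction $c$, let $A(x,c)=\{h\in\mathcal H_0:h(x)=c\}$. The functions $q_{A(x,c)}$ sum to one over $c$, and hence so do the numbers $\hat q_{A(x,c)}$. Predict $c$ with probability proportional to $(\hat q_{A(x,c)})_+$. This rounding changes the vector by $2\sum_c(\hat q_{A(x,c)})_-$ in $\ell_1$ norm. By Lemma 3, with $J=2$,

$$\begin{aligned}\mathbb Eg_t(\hat f_t)&\ge\mathbb E_{P_t}\sum_c yc\,q_{A(x,c)}(g_t)-4Je^{-K/2}\\&=\langle g_t,\nabla\bar F(v+g_t)\rangle-4Je^{-K/2}.\end{aligned}$$

Convexity gives (2). Finally, $\mathbb E\max_h\xi(h)\lesssim\sigma\sqrt{\kappa d}$ and $1/\lambda\lesssim L^2/n$, so (5) gives the claim.

(c) Once $P_t$ is revealed, the learner can compute $\bar R_t$. Let it add $g_t$ to $v$ only when $\bar R_t>\rho$. The set $I$ of these rounds is determined by the sequence, and (2) telescopes over $I$. Hence the right side of (5) bounds, up to a constant,

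$$\sum_{t\in I}\big(\bar R_t-R_t(h)\big)\ \ge\ \sum_{t\le T}(\bar R_t-\rho)_+ .$$

(d) Repeat (a) with $\mathcal H_0=\mathcal H$, replacing $yc$ by $1-2\ell(c,y)$. Thus $z=(1-2\ell(h(x),y))_h$ and $\Sigma=\int zz^\top d\nu$. Each coordinate of $\xi$ has variance at most $\sigma^2\kappa$, so $\mathbb E\max_h\xi(h)\le\sigma\sqrt{2\kappa\log|\mathcal H|}$. □

In part (c), good performance in one environment cannot offset poor performance in another. The expected risk exceeds $\rho+\epsilon$ in at most $O(L^3B/\epsilon)$ rounds.

**Corollary 6.** *Let the environments be i.i.d. and covered by a known $\nu$ of mass $\kappa$. Let $N=\infty$, $n\ge\log^2(8m)$ and $L=\log(4\kappa mn)$. There is a learner with*

$$\mathcal E\lesssim\min\left\{\sqrt{\kappa/m},\ L^3B/m\right\}.$$

*For integers $\kappa\le\min\{m,d\}$, this is optimal up to the factor $L^3$, in the worst case over $\nu$. If a known $\rho$ almost surely bounds the risk of some fixed $h\in\mathcal H$, there is also a learner with $\mathbb E(\bar R_*-\rho)_+\lesssim L^3B/m$, where $\bar R_*$ is its expected test risk given the environments.*

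*Proof.* Draw $k$ uniformly from $\{0,\dots,m\}$. Run Theorem 5(a) or (c), with $T=m+1$, on $P_1,\dots,P_k,P_*$, and output the last classifier. The test environment is distributed as a uniformly chosen round of an i.i.d. sequence. Dividing the cumulative bounds by $m+1$ gives both bounds involving $B$.

For the remaining bound, let $u_e(x)=\mathbb E_{P_e}[y\mid x]\,\frac{dQ_e}{d\nu}(x)$, so that $\int u_e^2\,d\nu\le1$. Let $\hat u=m^{-1}\sum_{e\le m}u_e$ and $\bar u=\mathbb Eu_e$. Every fixed classifier has expected gain at most $\int|\bar u|\,d\nu$. Also $\bar u\operatorname{sgn}\hat u\ge|\bar u|-2|\hat u-\bar u|$. By Cauchy–Schwarz, the classifier $\operatorname{sgn}\hat u$ therefore has

$$\mathcal E\le\mathbb E\int|\hat u-\bar u|\,d\nu\le\sqrt{\kappa/m}.$$

Use whichever learner has the smaller bound. Optimality is Theorem 1. □

For $\kappa=1$, under the corollary's assumptions, there are three regimes.

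| Test labels | Minimax excess risk, up to logarithms |
|---|---|
| $n\le d/\sqrt m$ | $1/\sqrt m$, attained without test labels |
| $d/\sqrt m\le n\le d$ | $d/(mn)$ |
| $n\ge d$ | $\sqrt{d/(m^2n)}$ |

The same reduction, combined with Theorem 1, shows that the term $\sqrt{\kappa d/n}$ in Theorem 5(b) cannot be improved when $n\ge d$ and $\kappa\le\min\{T-1,d\}$ is an integer.

## 5 RELATED WORK

The question, the comparison with an invariant predictor, and the use of a known bound $\rho$ come from Wang et al. [2023]. At $n\asymp d$ our rate is $\tilde O(1/m)$, against their $\tilde O(m^{-1/2})$. The statements are not nested: they use square loss and allow a single arbitrary test environment, while we cover every VC class and average over a random environment or a sequence.

Dwork et al. [2025] characterize the number of environments needed without test labels. For an adversarial target, Dwork et al. [2026] show that test labels do not reduce the worst-case source sample complexity until they suffice to learn the target alone. Positive results for a fixed target use further structure, such as mixtures of sources [Mansour et al., 2021], causal candidate sets [Kostin et al., 2026], or monotone relations between risks [Wegel et al., 2026]. Multi-task bounds divide the cost of a shared component among the tasks [Baxter, 2000, Maurer et al., 2016], as in the pooling bound. We know of no earlier quadratic law for general classes.

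In online learning, the closest result is that of Bhaskara et al. [2023]. They obtain horizon-independent regret by imitating the perturbed leader, using exact comparisons of the current losses. Their bound grows with the square root of the number of incorrect comparisons. Bounds for predictable sequences [Rakhlin and Sridharan, 2013] likewise grow with the accumulated error of the hints. Our hints are noisy in every round.

Several ingredients are borrowed. Smoothed potentials appear in Abernethy et al. [2014], and random future labels in Rakhlin et al. [2012]. Covering by $\nu$ is the assumption of smoothed online learning, where Gaussian perturbations [Block et al., 2022] and Poissonized synthetic samples [Haghtalab et al., 2022] are used. Random likelihood weights go back to Newton and Raftery [1994], and $\psi$ is a flat-top kernel [Politis and Romano, 1999]. Lemmas 2 and 3 are related to signed-kernel reductions [Lou et al., 2024], bias reduction for smooth functionals [Koltchinskii and Zhilova, 2018], and the invariance principle [Mossel et al., 2010]. The moment bound in Appendix C follows the decoupling and iteration method of Giné et al. [2000].

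## 6 CONCLUSION

For i.i.d. environments with a shared input distribution, plentiful training data, and $n\ge d\log^4(4m)$, the $m$ training environments multiply the value of test labels by $m^2$, and no method does better in the worst case. Under input shift covered by a known measure of mass $\kappa\le\min\{m,d\}$, the factor becomes $m^2/\kappa$ up to logarithms.

These results are statistical, and they hold in expectation. The algorithms work with a cover of the class and need not be efficient. The results for input shift assume known training distributions. We have not determined the optimal logarithmic factors, or whether a posterior with deterministic weights attains the same rate.

# SUPPLEMENTARY MATERIAL

## A PROOF OF THEOREM 1

We use a two-level version of Assouad's construction. Let $d'=\lfloor d/\kappa\rfloor\ge d/(2\kappa)$. Split $\kappa d'$ shattered points into $\kappa$ blocks of size $d'$, and let $\nu$ give each point mass $1/d'$. Put

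$$\phi=\min\{\sqrt{n/d'},\,n/d'\},\qquad\gamma=\tfrac18\sqrt{\kappa/m},\qquad s=\min\{1,\gamma/(8\phi)\}.$$

Draw a uniform sign vector $\theta$ on these points, and let $h_\theta\in\mathcal H$ realize it. Under $\Pi_\theta$, an environment $e$ picks a uniform block and independent signs $b_{ej}$ of mean $\gamma\theta_j$ for the points $j$ in that block. Its input is uniform on the block, and $\mathbb E[y\mid x=j]=sb_{ej}$. The expected gain of $h_\theta$ is $s\gamma$.

**The learner's gain** Let $D_t$ be the law of a sign with mean $t$. The Hellinger affinity of $D_t$ and $D_{-t}$ is $\sqrt{1-t^2}$, so for $t\in[0,1]$,

$$\mathrm{TV}(D_t^{\otimes l},D_{-t}^{\otimes l})\le\sqrt{1-(1-t^2)^l}\le t\sqrt l .\tag{6}$$

Condition on all blocks and on the test inputs. Let $l$ training environments use the test block, and let $n_j$ test inputs equal $j$. Variables attached to different points are independent, so only the data at $j$ carry information about the uniform sign $b_{*j}$. Thus $\mathbb E[b_{*j}\hat f(j)]$ is at most the total variation distance between the laws of those data given $b_{*j}=1$ and given $b_{*j}=-1$.

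Given $b_{*j}$, the training signs and the test labels are independent. The two conditional laws of the training signs differ by $\gamma(D_\gamma^{\otimes l}-D_{-\gamma}^{\otimes l})$. By (6),

$$\mathbb E[b_{*j}\hat f(j)]\le\gamma^2\sqrt l+s\sqrt{n_j}.$$

We have $\mathbb E\sqrt l\le\sqrt{m/\kappa}$. Also $\mathbb E\sqrt{n_j}\le\phi$, by Jensen's inequality and $\sqrt{n_j}\le n_j$. The gain is $s$ times the average of $b_{*j}\hat f(j)$ over the test block, so

$$\mathbb Eg_*(\hat f)\le s\big(\gamma^2\sqrt{m/\kappa}+s\phi\big)\le s\gamma/4 .$$

Hence $\mathcal E\ge3s\gamma/8$ for some $\theta$. Since $s\gamma=\min\{\gamma,\gamma^2/(8\phi)\}$ and $\gamma^2/\phi\gtrsim B/m$, this proves (1).

**A known risk bound** Condition each environment on $\sum_j\theta_jb_{ej}\ge\gamma d'/2$. Then $R_e(h_\theta)\le\rho:=\frac12-\frac{s\gamma}4$ always. By Hoeffding's inequality, the excluded event has probability at most $e^{-\gamma^2d'/8}\le e^{-d/(1024m)}$.

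Gains lie in $[-s,s]$. The conditioning therefore changes the learner's expected gain by at most $2s(m+1)e^{-d/(1024m)}$, which is at most $s\gamma/8$ when $d\ge Cm\log(2m)$. It follows that $\mathbb ER_*(\hat f)\ge\rho+s\gamma/16$ for some $\theta$. □

**The first term of Theorem 4** Use the same construction with $\kappa=\gamma=1$, so that all environments coincide. Take $s=\frac12\sqrt{d/(mN+n)}$, which is at most $1$ because $n\ge d$. The learner now sees $mN+n$ samples. By (6), its expected gain is at most $s^2\sqrt{(mN+n)/d}=s/2$, while $h_\theta$ has gain $s$. Thus $\mathcal E\ge s/4\gtrsim\sqrt{d/(mN)}$ for some $\theta$. □

## B PROOF OF LEMMA 2

We first show that, for all $b\in[-\infty,\infty]$,

$$\Big|\int\psi(w)\tanh(b+\lambda w/r)\,dw-\tanh b\Big|\le Ce^{-\omega_0r/\lambda}.\tag{7}$$

For infinite $b$ the left side vanishes, since $\int\psi=1$. For finite $b$, use the classical identity

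$$\tanh t=\int_0^\infty\frac{\sin(\omega t)}{\sinh(\pi\omega/2)}\,d\omega .$$

Fubini's theorem applies because $|\sin(\omega t)|\le\omega|t|$. As $\psi$ is even, the difference in (7) equals

$$\int_0^\infty\big(\hat\psi(\lambda\omega/r)-1\big)\frac{\sin(\omega b)}{\sinh(\pi\omega/2)}\,d\omega .$$

The integrand vanishes for $\omega\le\omega_0r/\lambda$ and is bounded in absolute value by $1/\sinh(\pi\omega/2)$. Since $r\ge\lambda$, (7) follows.

Let $\eta(x)=\mathbb E_P[y\mid x]$. For $t\in[0,1]$, let $S_t$ be the weighted sum formed with labels of conditional mean $t\eta(x)$. Since $\psi'$ is odd, the product $w_iy_i$ then has conditional density $|\psi'|-t\eta(x_i)\psi'$. Put

$$V_t=v+(1-t)g_P+S_t,\qquad\varphi(t)=\mathbb EF(V_t).$$

We must bound $|\varphi(1)-\varphi(0)|$.

Write $\varphi$ as a Poisson mixture of integrals against product measures. We may differentiate term by term, because $F$ is smooth and Lipschitz and $\psi$ is Schwartz. Using $k\,r^k/k!=r\cdot r^{k-1}/(k-1)!$ and $g_P=\int\eta\,\mathbf h\,dQ$, we get

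$$\varphi'(t)=\mathbb E\int\eta(x)\Big[-r\int\psi'(w)F\big(V_t+\tfrac wr\mathbf h(x)\big)dw-\langle\mathbf h(x),\nabla F(V_t)\rangle\Big]Q(dx).$$

Define $b$ by $\tanh b=\langle\mathbf h(x),\nabla F(V_t)\rangle$. The entries of $\mathbf h(x)$ are signs, so

$$\big\langle\mathbf h(x),\nabla F\big(V_t+\tfrac wr\mathbf h(x)\big)\big\rangle=\tanh(b+\lambda w/r).$$

After integration by parts in $w$, the bracket is exactly the difference in (7). Since $|\eta|\le1$, we obtain $|\varphi'(t)|\le Ce^{-\omega_0r/\lambda}$. □

## C PROOF OF LEMMA 3

Write $q=q_A$, $\hat q=\hat q_A$ and $q_0=q(g)$, and let $P$ now denote the law of $z$. Both $g$ and, almost surely, $z$ lie in the range of $\Sigma$, and we work in that subspace. There $q$ is a nondegenerate Gaussian convolution of a bounded function, and hence is entire. Let

$$f_k(z_1,\dots,z_k)=\partial_{z_1}\cdots\partial_{z_k}q(g).$$

**Step 1: chaos expansion** The sample is a Poisson process of intensity $rP$. For a bounded symmetric kernel $f$, its multiple Wiener–Itô integral is

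$$I_k(f)=\sum_{j=0}^k\binom kj(-r)^{k-j}\sum_{i_1,\dots,i_j\text{ distinct}}\int f(z_{i_1},\dots,z_{i_j},\cdot)\,dP^{k-j}.$$

Integrals of different orders are orthogonal, and for $k\ge1$ we have $\mathbb EI_k(f)=0$ and $\mathbb EI_k(f)^2=k!\,r^k\|f\|_{L^2(P^k)}^2$ [Last and Penrose, 2017, Chapter 12].

Expand $q(u)=\sum_kf_k(u-g,\dots,u-g)/k!$. Apply the finite-order operator $\prod_i(1+\partial_{z_i}/r)$ term by term at $u=0$. By multilinearity, the $k$th term becomes $Y_k=I_k(f_k)/(k!\,r^k)$. Hence, almost surely,

$$\hat q=q_0+\sum_{k\ge1}Y_k,\qquad\mathbb EY_k^2=\frac{\|f_k\|^2_{L^2(P^k)}}{k!\,r^k}.\tag{8}$$

**Step 2: the kernels** Nelson's [1973] hypercontractive inequality states that a function $G$ of a Gaussian vector, with Hermite components $G_l$, satisfies

$$\sum_l\beta^l\|G_l\|_2^2\le\|G\|_{1+\beta}^2,\qquad0<\beta\le1.$$

Take $G=\varphi(\xi)$, where $\varphi$ and each of its derivatives are bounded. Gaussian integration by parts gives

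$$\|G_l\|_2^2=\frac{\sigma^{2l}}{l!}\langle T_l,\Sigma^{\otimes l}T_l\rangle,\qquad T_l=\mathbb E\nabla^l\varphi(\xi).$$

Since $(\mathbb Ezz^\top)^{\otimes l}\preceq\Sigma^{\otimes l}$, viewing $T_l$ as a multilinear form yields

$$\sum_{l\ge0}\frac{(\beta\sigma^2)^l}{l!}\|T_l\|_{L^2(P^l)}^2\le\|\varphi(\xi)\|_{1+\beta}^2 .\tag{9}$$

First take $\beta=1$ and $\varphi=p_A(v+g+\cdot)$, which has values in $[0,1]$. Then (8) and (9) give

$$q_0^2+\sum_{k\ge1}(r\sigma^2)^k\,\mathbb EY_k^2\le q_0 .\tag{10}$$

As $r\sigma^2\ge e$, the series (8) converges in $L^2$. This proves $\mathbb E\hat q=q_0$, and also $\mathbb E\hat q^2\le q_0$. If $q_0\le e^{-K}$, then $\mathbb E|\hat q|\le e^{-K/2}$ and we are done. Assume from now on that $q_0>e^{-K}$.

Consider an expectation over $l$ independent draws $h_1,\dots,h_l$ from $\nabla F$. Differentiating it in the direction $z$ introduces one more draw and multiplies the integrand by $\lambda\sum_{i\le l}(z(h_i)-z(h_{l+1}))$. This factor is at most $2\lambda l$ in absolute value. Starting from $p_A=\mathbb E\mathbf 1\{h_1\in A\}$, induction gives

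$$|\partial_{z_1}\cdots\partial_{z_j}p_A|\le(2\lambda)^jj!\,p_A .$$

Now apply (9) with $\beta=1/K$ and $\varphi=\partial_{z_1}\cdots\partial_{z_j}p_A(v+g+\cdot)$. Note that $\|p_A(v+g+\xi)\|_{1+\beta}\le q_0^{1/(1+\beta)}\le eq_0$. For $0\le j\le k\le K$ we obtain

$$\sup_{z_1,\dots,z_j}\|f_k(z_1,\dots,z_j,\cdot)\|_{L^2(P^{k-j})}\le eq_0\,(2\lambda K)^j\Big(\frac{\sqrt{kK}}\sigma\Big)^{k-j},\tag{11}$$

where the supremum is over the support of $P$.

**Step 3: high moments** Fix $1\le k\le K$. Color the sample points independently and uniformly with $k$ colors. The color classes are independent Poisson processes of intensity $rP/k$. Let $\zeta_1,\dots,\zeta_k$ be these processes minus their intensities. Expanding the product and averaging over the colors gives

$$\mathbb E\Big[\int f_k\,d\zeta_1\cdots d\zeta_k\ \Big|\ \text{sample}\Big]=k^{-k}I_k(f_k).$$

By Jensen's inequality and $k^k/k!\le e^k$,

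$$\|Y_k\|_K\le(e/r)^k\Big\|\int f_k\,d\zeta_1\cdots d\zeta_k\Big\|_K .\tag{12}$$

We use Rosenthal's inequality in Hilbert space [Pinelis, 1994, Theorem 4.1]. For independent centered $W_i$ and $K\ge2$, it gives

$$\Big\|\sum_iW_i\Big\|_K\le C\sqrt K\Big(\sum_i\mathbb E|W_i|^2\Big)^{1/2}+CK\Big(\sum_i\mathbb E|W_i|^K\Big)^{1/K}.$$

Split $\zeta_1$ into i.i.d. pieces and let their number tend to infinity. Since $(r/k)^{1/K}\le e$, every bounded Hilbert-valued function $W$ satisfies

$$\Big\|\int W\,d\zeta_1\Big\|_K\le C\sqrt{Kr/k}\,\|W\|_{L^2(P)}+CK\,\|W\|_{L^K(P)} .$$

Apply this conditionally on $\zeta_2,\dots,\zeta_k$, with $W(z)=\int f_k(z,\cdot)\,d\zeta_2\cdots d\zeta_k$, and then take $L^K$ norms. The first term involves an integral of order $k-1$ with values in the Hilbert space $L^2(P)$. The second is at most $CK\sup_z\|W(z)\|_K$. Both can be treated in the same way. After $k$ iterations,

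$$\Big\|\int f_k\,d\zeta_1\cdots d\zeta_k\Big\|_K\le\sum_{j=0}^k\binom kj(CK)^j\big(C\sqrt{Kr/k}\big)^{k-j}\sup_{z_1,\dots,z_j}\|f_k(z_1,\dots,z_j,\cdot)\|_{L^2(P^{k-j})}.$$

Combining this with (11) and (12), and taking $C_0$ large,

$$\|Y_k\|_K\le eq_0\Big(\frac{CK^2\lambda}r+\frac{CK}{\sigma\sqrt r}\Big)^k\le eq_0\,10^{-k}.$$

**Step 4: the negative part** Let $Z=\sum_{1\le k\le K}Y_k$ and $Z'=\sum_{k>K}Y_k$. Step 3 gives $\|Z\|_K\le eq_0/9\le q_0/e$, and (10) gives $\mathbb E|Z'|\le e^{-K/2}$. Therefore

$$\mathbb E\hat q_-\le\mathbb E(|Z|-q_0)_++\mathbb E|Z'|\le\frac{\mathbb E|Z|^K}{q_0^{K-1}}+e^{-K/2}\le2e^{-K/2}.\qquad\square$$
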